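# Sharp Limits on Ellipsoidal Generalization Bounds for Learning with Pairwise Quadratic Side Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider norm-bounded linear models constrained by side knowledge about the labels of $m$ unlabeled examples. Tulabandhula and Rudin bound the Rademacher complexity of such a class by enclosing it in an ellipsoid. We determine how much this bound can be improved under any number of must-link, energy, first-difference and graph Laplacian constraints. If the unlabeled examples have condition number $\kappa$, the worst-case ratio between the bound and the complexity is of order
$$\sqrt{\frac{\ln m}{\ln\big(2+\ln m/\ln 2\kappa\big)}}.$$
Thus the factor $\sqrt{\ln m}$ given by standard Gaussian rounding is necessary only for polynomially ill-conditioned examples. No other choice of centered circumscribing ellipsoid improves the order. For Gaussian complexity we also find the leading constant when $\kappa=m^{o(1)}$ and when $\kappa\ge\sqrt m$.

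## 1 Introduction

An expert who cannot label an example can often still say that two examples should have similar labels, or that labels should vary slowly over a graph. Each such statement removes some models from consideration. A generalization bound should reflect this reduction, and we would like to know how much of it a given bound misses.

Tulabandhula and Rudin (2014) express these statements as ellipsoidal constraints on a linear model. They replace the intersection of the ellipsoids by one circumscribing ellipsoid, obtained from a convex combination of the constraints, and bound its Rademacher complexity by a trace. They also give a lower bound, but its proof takes the supremum over the circumscribing ellipsoid. It therefore does not measure the loss from enlarging the intersection.

This paper determines that loss in the worst case. It depends on the number $m$ of unlabeled examples and on their condition number $\kappa$, and it does not grow with the number of constraints. Our contributions are:

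- A lower bound on the empirical Rademacher and Gaussian complexities of the constrained class, valid for every training sample (Section 3.3). It improves on standard Gaussian rounding by an unbounded factor whenever $\kappa=m^{o(1)}$.
- Matching examples for every $m$ and $\kappa$, using only must-link constraints (Section 3.4). For Rademacher complexity they apply to all centered circumscribing ellipsoids.
- The geometric estimate behind the lower bound (Proposition 1). It trades the Lipschitz constant of a random projection of a finite set against the probability of discarding each point.

For Gaussian complexity, the square of the worst-case loss is as follows, up to a factor $1+o(1)$.

| Condition number $\kappa$ | Squared loss |
|---|---|
| bounded | $2\ln m/\ln\ln m$ |
| $\exp((\ln m)^a)$, $0<a<1$ | $2\ln m/((1-a)\ln\ln m)$ |
| $m^{1/\ln\ln m}$ | $2\ln m/\ln\ln\ln m$ |
| at least $\sqrt m$ | $4\ln m$ |

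### Motivating examples

If $m\le p/2$ unlabeled examples are independent standard Gaussian vectors in $\mathbb R^p$, their condition number is bounded with high probability. The first row then bounds the loss, even if the expert chooses the constraints after seeing the examples.

If the singular values of the unlabeled examples decay polynomially, as is common with smooth features, then $\kappa$ is a power of $m$. Over instances with such a condition number, the worst-case loss is of order $\sqrt{\ln m}$.

## 2 Pairwise Quadratic Constraints

Let $X_L=[x_1\cdots x_n]$ contain the training examples and $X_U=[\tilde x_1\cdots\tilde x_m]$ the unlabeled examples, all in $\mathbb R^p$. Both matrices are nonzero. We write $|\cdot|$ for the Euclidean norm and put $\tilde x_0=0$. The hypotheses are the functions $x\mapsto\beta^Tx$ with $\beta$ in
$$T=\{\beta:\ \beta^TA_k\beta\le1,\ k=0,\dots,K\}.$$
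Here $A_0=I/B^2$ is the usual norm constraint. The other constraints are *pairwise*, meaning that
$$\beta^TA_k\beta=\sum_{0\le i<j\le m}a^k_{ij}\,(\beta^T\tilde x_i-\beta^T\tilde x_j)^2,\qquad a^k_{ij}\ge0. \tag{1}$$

### 2.1 Assumptions leading to pairwise constraints

The following kinds of side knowledge from Section 2.2 of Tulabandhula and Rudin have the form (1).

**Must-link:** The requirement $|\beta^T\tilde x_i-\beta^T\tilde x_j|\le c$ has a single nonzero weight. We call $c$ the *tolerance* of the link.

**Energy:** A bound on the sum of squares of some of the labels uses only pairs $(0,j)$.

**Smoothness:** A bound on the squared first differences uses only pairs $(i,i+1)$.

**Graph Laplacian:** The weights are the edge weights of the graph, suitably scaled.

### 2.2 Assumptions on the unlabeled examples

Let $\nu_1\le\dots\le\nu_m$ be the square roots of the eigenvalues of $X_U^TX_U$. Define the *effective condition number*
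$$\kappa(X_U)=\min_{j}\ j\,\|X_U\|_{\rm op}/\nu_j .$$
It is at most the ordinary condition number. It lies in $[1,m]$ even when the examples are linearly dependent. Our lower bounds on complexity use this smaller parameter, while our examples control the ordinary condition number. The results therefore hold for both.

For $m\ge2$ and $\kappa\ge1$, an instance has *type* $(m,\kappa)$ if it has at most $m$ unlabeled examples and $\kappa(X_U)\le\kappa$. There is no restriction on $p,n,K,B$ or $X_L$. Throughout,
$$\rho=\frac{\ln m}{\ln 2\kappa}.$$
Note that $\rho\to\infty$ forces $m\to\infty$. Every $o(1)$ term is uniform in the parameters not named in the limit.

## 3 Generalization Bounds

### 3.1 Definition of complexity measures

Let $\sigma$ be uniform on $\{-1,1\}^n$ and let $g$ be standard Gaussian in $\mathbb R^n$. The empirical Rademacher and Gaussian complexities are
$$\mathcal R=\frac1n\,\mathbb E\sup_{\beta\in T}|\beta^TX_L\sigma|,\qquad \mathcal G=\frac1n\,\mathbb E\sup_{\beta\in T}|\beta^TX_Lg|.$$

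### 3.2 Complexity measures within generalization bounds

For bounded Lipschitz losses, a multiple of $\mathcal R$ plus a confidence term bounds the difference between true and empirical risk, uniformly over the class (Bartlett and Mendelson, 2002).

Suppose $A\succ0$ and $T\subseteq\{\beta:\beta^TA\beta\le1\}$. By Jensen's inequality, both $\mathcal R$ and $\mathcal G$ are at most
$$\mathcal U(A)=\frac1n\sqrt{\operatorname{tr}(X_L^TA^{-1}X_L)}.$$
Theorem 4 of Tulabandhula and Rudin, with their extension to multiple constraints, gives the bound
$$\mathcal U=\inf_\gamma\ \mathcal U\Big(\sum_{k=0}^K\gamma_kA_k\Big).$$
The infimum is over probability vectors $\gamma$ for which the sum is positive definite. The ratio $\mathcal U/\mathcal R$ is the most that any better estimate of $\mathcal R$ could gain.

### 3.3 Complexity results with pairwise constraints

We begin with a geometric statement.

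**Proposition 1.** *Let $Z\subset\mathbb R^n$ have at most $M$ points, let $0<\delta\le1/e$, and put $\varrho=\ln M/\ln(1/\delta)$. For large $\varrho$ there is a subset $I(g)\subseteq Z$, depending measurably on $g$, such that $\mathbb P(x\notin I(g))\le\delta$ for every $x\in Z$ and*
$$|\langle g,x-y\rangle|\le L\,|x-y|\quad\text{for all }x,y\in I(g),$$
*where $L=(1+o(1))\sqrt{2\ln M/\ln\varrho}$ as $\varrho\to\infty$.*

**Theorem 1** (Lower bounds on complexity). *Every instance of type $(m,\kappa)$ satisfies the following.*

*(a) For an absolute constant $c>0$,*
$$\min(\mathcal R,\mathcal G)\ge c\,\sqrt{\frac{\ln(2+\rho)}{\ln m}}\ \mathcal U.$$

*(b) As $\rho\to\infty$,*
$$\mathcal G\ge(1-o(1))\sqrt{\frac{\ln\rho}{2\ln m}}\ \mathcal U,\qquad \mathcal R\ge(1-o(1))\sqrt{\frac{\ln\rho}{\pi\ln m}}\ \mathcal U.$$

*(c) As $m\to\infty$, $\ \mathcal G\ge(1-o(1))\,\mathcal U/\sqrt{4\ln m}$.*

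*Intuition:* The bound $\mathcal U$ is attained by a Gaussian random model that satisfies each constraint on average. We turn it into a feasible model by changing a few of its predicted labels and rescaling. Changing labels moves $\beta$, and $\kappa$ governs how far. We can afford to change each label with probability about $\kappa^{-O(1)}$, and Proposition 1 gives the rescaling that is then needed.

*Relation to standard results:* Rescaling without changing any labels loses $O(\sqrt{\ln(K+2)})$, by the argument of Nemirovski, Roos and Terlaky (1999). A union bound over pairs gives $O(\sqrt{\ln m})$. Part (c) is this standard argument. The improvement is in parts (a) and (b).

### 3.4 Complexity results with must-link constraints

**Theorem 2** (Matching examples). *For each statement below there are instances of type $(m,\kappa)$ that satisfy it and have only must-link constraints besides the norm constraint.*

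*(a) As $\rho\to\infty$, $\ \mathcal U\ge(1-o(1))\sqrt{2\ln m/\ln\rho}\ \mathcal G$.*

*(b) As $\rho\to\infty$, $\ \mathcal U(A)\ge(1-o(1))\sqrt{2\ln m/\ln\rho}\ \mathcal R$ for every $A\succ0$ whose ellipsoid contains $T$.*

*(c) If $\kappa\ge\sqrt m$, then $\mathcal U\ge(1-o(1))\sqrt{4\ln m}\,\max(\mathcal R,\mathcal G)$ as $m\to\infty$.*

*Intuition:* The unlabeled examples are indexed by lattice points, and the links force their labels to be Lipschitz. Ill-conditioning also forces the labels to be nearly linear. A small fraction of the points then suffices to control the slope in any given direction. This permits a coarser lattice, and hence a lattice of higher dimension for the same $m$.

Let $\Lambda_{\mathcal R}(m,\kappa)$ and $\Lambda_{\mathcal G}(m,\kappa)$ be the suprema of $\mathcal U/\mathcal R$ and $\mathcal U/\mathcal G$ over instances of type $(m,\kappa)$.

**Corollary 1.** *For all $m\ge2$ and $\kappa\ge1$, up to absolute constants,*
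$$\Lambda_{\mathcal R}(m,\kappa)^2\asymp\Lambda_{\mathcal G}(m,\kappa)^2\asymp\frac{\ln m}{\ln(2+\rho)}.$$
*The order of $\Lambda_{\mathcal R}$ is unchanged if $\mathcal U$ is minimized over all centered circumscribing ellipsoids. Moreover, $\Lambda_{\mathcal G}^2=(2+o(1))\ln m/\ln\rho$ as $\rho\to\infty$, and $\Lambda_{\mathcal G}^2=(4+o(1))\ln m$ as $m\to\infty$ with $\kappa\ge\sqrt m$.*

**Remark 1.** Theorem 1(a) fails for constraints involving three labels. Take orthonormal unlabeled examples indexed by $\{-1,0,1\}^D$, with labels $f(z)$, and take $B$ large. Impose $f(z)^2\le1$, and impose $(f(z+z')-f(z)-f(z'))^2\le\varepsilon^2$ whenever all three labels exist. Train on the examples indexed by $e_1,\dots,e_D$. Then $n\mathcal R\le1+O(D\varepsilon)$. Every coordinate function is feasible, so $n\,\mathcal U\ge\sqrt D=\sqrt{\log_3m}$, although $\kappa=1$.

## 4 Related Work

The circumscribing family used by Tulabandhula and Rudin comes from Kahan (1968). Two-sided trace bounds are known when there is a single quadratic regularizer; see Mey, Viering and Loog (2019) for manifold regularization. For many constraints, the best earlier comparison we know follows from the Gaussian rounding of Nemirovski, Roos and Terlaky (1999). It does not use the conditioning of the examples.

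The closest work in technique concerns Lipschitz extension. Combining a Gaussian projection with scalar extension is due to Johnson and Lindenstrauss (1984). They proved that extending a Hilbert-valued Lipschitz map from $m$ points costs at most $O(\sqrt{\ln m})$ and can cost $\Omega(\sqrt{\ln m/\ln\ln m})$; see also Makarychev and Makarychev (2010) and Naor and Rabani (2015). That problem has neither a norm constraint nor a design matrix, so it has no counterpart of $\kappa$.

Our example for small $\kappa$ is a quantitative form of a known construction. It places a normed space inside a transportation cost space (Bourgain, 1987; Godefroy and Kalton, 2003), as described in Section 3 of Khan, Mim and Ostrovskii (2019). Matching the dependence on $\kappa$ requires a different example.

Identity (2) below is a form of the relation between information and mean-square error in Gaussian channels (Guo, Shamai and Verdú, 2005; Verdú, 2010). Averaging over scales to save a doubly logarithmic factor appears in Fakcharoenphol, Harrelson, Rao and Talwar (2003) and in Lee and Naor (2005).

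## 5 Proofs

We use the following standard facts.

- **(F1)** For smooth Lipschitz $\phi$, $\operatorname{Var}\phi(g)\le\mathbb E|\nabla\phi(g)|^2$. If $\phi$ is 1-Lipschitz, then $\mathbb P(\phi(g)>\mathbb E\phi(g)+t)\le e^{-t^2/2}$.
- **(F2)** For a nonempty closed set $C$, $\ \mathbb P(g\in C)\,\mathbb P(\operatorname{dist}(g,C)>t)\le e^{-t^2/4}$ (Maurey, 1991).
- **(F3)** For a seminorm $h$, $\ (\mathbb Eh(\sigma)^2)^{1/2}\le\sqrt2\,\mathbb Eh(\sigma)$ (Latała and Oleszkiewicz, 1994). The central limit theorem gives the same inequality for $g$.
- **(F4)** A real $L$-Lipschitz function $u$ on a nonempty subset $I$ of a metric space has the $L$-Lipschitz extension $x\mapsto\inf_{y\in I}(u(y)+L\,d(x,y))$ (McShane, 1934).

### 5.1 Proof of Proposition 1

Put $H=\ln M$. For $x\in Z$ and a scale $s>0$, define
$$\psi_{x,s}(g)=\ln\sum_{z\in Z}\exp\Big(\frac{\langle g,z-x\rangle}{s}-\frac{|z-x|^2}{2s^2}\Big),\qquad \omega_{x,s}(g)=\frac{\psi_{x,s}(g)-\psi_{x,s}(-g)}2 .$$
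Let $\mathsf E$ denote the average over $z$ with weights proportional to the summands. With $\mu=\mathsf E(z-x)$, we have $\nabla\psi_{x,s}(g)=\mu/s$.

**Bounding the gradients over all scales.** Let $\Psi(\lambda)=\mathbb E\,\psi_{x,1/\lambda}(g)$. Then $\Psi(0+)\le H$, and the term $z=x$ shows that $\Psi\ge0$. Gaussian integration by parts gives
$$\mathbb E\langle g,\mu\rangle=\lambda\,\mathbb E\big[\mathsf E|z-x|^2-|\mu|^2\big].$$
Consequently,
$$\Psi'(\lambda)=\mathbb E\big[\langle g,\mu\rangle-\lambda\,\mathsf E|z-x|^2\big]=-\frac1\lambda\,\mathbb E|\nabla\psi_{x,1/\lambda}(g)|^2. \tag{2}$$
Integrating yields $\int_0^\infty\mathbb E|\nabla\psi_{x,s}|^2\,ds/s\le H$. By (F1), we also have $\mathbb E\,\omega_{x,s}^2\le\operatorname{Var}\psi_{x,s}\le\mathbb E|\nabla\psi_{x,s}|^2$.

**Choosing the points to keep.** Let $\eta=1/\ln\varrho$ and
$$C_x=\Big\{g:\ \int_0^\infty\big(|\nabla\psi_{x,s}(g)|^2+\eta\,\omega_{x,s}(g)^2\big)\frac{ds}s\le(1+\eta)^2H\Big\}.$$
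This set is closed by Fatou's lemma. The integral has mean at most $(1+\eta)H$, so Markov's inequality gives $\mathbb P(g\in C_x)\ge\eta/2$.

Set $t=2\sqrt{\ln(4/(\eta\delta))}$. Put $x$ in $I(g)$ when both $g$ and $-g$ are within distance $t$ of $C_x$. By (F2), $\mathbb P(x\notin I(g))\le\delta$.

**Comparing two points at one scale.** Let $x\ne y$, and write $\theta=(x-y)/|x-y|$ and $r=|x-y|/s$. For any $a,b\in\mathbb R^n$, Jensen's inequality with the weights defining $\psi_{x,s}(a)$ gives
$$\psi_{y,s}(b)-\psi_{x,s}(a)\ge\langle\nabla\psi_{x,s}(a),\,b-a-r\theta\rangle+r\langle b,\theta\rangle-\frac{r^2}2 .$$
Hence
$$\langle b,\theta\rangle\le\frac r2+\Big(1+\frac{|a-b|}r\Big)|\nabla\psi_{x,s}(a)|+\frac{\psi_{y,s}(b)-\psi_{x,s}(a)}r. \tag{3}$$

Now suppose $x,y\in I(g)$. Choose $a$ and $b$ within distance $t$ of $g$, with $a\in C_x$ and $-b\in C_y$. Apply (3) once as written and once with $(x,a,y,b)$ replaced by $(y,-b,x,-a)$. In the average of the two inequalities, the even parts of $\psi$ cancel. For every $s>0$ we obtain
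$$\langle g,\theta\rangle\le t+\frac r2+\Big(1+\frac{2t}r\Big)\frac{|\nabla\psi_{x,s}(a)|+|\nabla\psi_{y,s}(-b)|}2+\frac{|\omega_{x,s}(a)|+|\omega_{y,s}(-b)|}r. \tag{4}$$

**Averaging over scales.** For large $\varrho$ we have $1\le t^2\le\ln(1/\delta)\ln\varrho=H\ln\varrho/\varrho$. Therefore
$$\tau:=\ln\frac{\eta\sqrt H}t\ \ge\ \tfrac12\ln\varrho-\tfrac32\ln\ln\varrho .$$
Average (4) over $r\in[t/\eta,\sqrt H]$ with the probability measure $dr/(\tau r)$. The vectors $a$ and $b$ do not depend on $r$. By Cauchy–Schwarz and the definitions of $C_x$ and $C_y$, each gradient norm has average at most $(1+\eta)\sqrt{H/\tau}$. Each $|\omega|$ has average at most $(1+\eta)\sqrt{H/(\eta\tau)}$. Thus
$$\langle g,\theta\rangle\le t+\frac{\sqrt H}{2\tau}+(1+\eta)(1+2\eta+2\sqrt\eta)\sqrt{\frac H\tau}\le(1+o(1))\sqrt{\frac{2H}{\ln\varrho}}.$$
Exchanging $x$ and $y$ gives the absolute value. ∎

### 5.2 Proof of Theorem 1

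We first express $\mathcal U$ through a random linear model. We then show that a nearby model with small constraint values gives a lower bound on complexity, and finally construct such a model.

**Lemma 1.** *We have*
$$n\,\mathcal U=\max\{\operatorname{tr}(X_L^TV):\ V\in\mathbb R^{p\times n},\ \operatorname{tr}(V^TA_kV)\le1\text{ for all }k\}.$$
*A maximizer satisfies $X_L=\sum_k\lambda_kA_kV$ for some $\lambda_k\ge0$ with $\sum_k\lambda_k=n\,\mathcal U$.*

*Proof.* Call the maximum $S$; it is positive. Cauchy–Schwarz gives $S\le n\,\mathcal U$. Since $V=0$ is strictly feasible, the Karush–Kuhn–Tucker conditions give $X_L=\sum_k\lambda_kA_kV$, with $\lambda_k\ge0$ supported on tight constraints. Taking the inner product with $V$ shows $\sum_k\lambda_k=S$.

Put $A=\sum_k\lambda_kA_k/S$ and $A'=(1-t)A+tA_0$ for $0<t<1$. Then $X_L=SAV$ and $A(A')^{-1}A\preceq A/(1-t)$. Hence $\operatorname{tr}(X_L^T(A')^{-1}X_L)\le S^2/(1-t)$. Let $t\to0$. ∎

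Fix a maximizer $V$. For a vector $\beta$ and a random vector $\Delta$, write
$$N(\beta)=\max_k\sqrt{\beta^TA_k\beta},\qquad \|\Delta\|_*=\max_k\sqrt{\mathbb E\,\Delta^TA_k\Delta}.$$
Thus $T$ is the unit ball of $N$, and $\|Vg\|_*\le1$.

**Lemma 2.** *Suppose $\beta=\beta(g)\in\mathbb R^p$ satisfies $\|\beta-Vg\|_*\le\varepsilon$ and $N(\beta)\le L+Y$, where $\mathbb EY^2\le4$. Then*
$$\mathcal G\ge\frac{1-\varepsilon}{L+3}\,\mathcal U,\qquad \mathcal R\ge\frac{\sqrt{2/\pi}-\varepsilon}{L+3}\,\mathcal U.$$

*Proof.* By Lemma 1 and Cauchy–Schwarz,
$$\mathbb E\,\beta^TX_Lg=n\,\mathcal U+\sum_k\lambda_k\,\mathbb E(\beta-Vg)^TA_kVg\ge(1-\varepsilon)\,n\,\mathcal U.$$
Let $h(v)=\sup_{\beta'\in T}|\beta'^TX_Lv|$. The left side is at most $\mathbb E[h(g)(L+Y)]$, which is at most $(L+3)\,n\mathcal G$ by (F3).

For the second claim, let $\sigma=\operatorname{sign}(g)$ and $\bar\beta=\mathbb E[\beta\mid\sigma]$. Since $\mathbb E[g\mid\sigma]=\sqrt{2/\pi}\,\sigma$, Jensen's inequality gives
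$$\|\bar\beta-\sqrt{2/\pi}\,V\sigma\|_*\le\varepsilon,\qquad N(\bar\beta)\le L+\mathbb E[Y\mid\sigma].$$
Repeat the calculation with $\bar\beta$ and $\sigma$. ∎

Put $z_i=V^T\tilde x_i$, so that $u_i=\langle g,z_i\rangle$ is the label predicted by $Vg$. In particular, $z_0=0$ and $u_0=0$. Feasibility of $V$ gives
$$\sum_{i<j}a^k_{ij}|z_i-z_j|^2\le1\quad(k\ge1),\qquad \sum_i|z_i|^2\le\|X_U\|_{\rm op}^2B^2. \tag{5}$$

**Part (c).** Take $L=\max(2\sqrt{\ln m},48)$. Let $\beta=Vg$ if $|u_i-u_j|\le L|z_i-z_j|$ for all $i,j$, and let $\beta=0$ otherwise. The second case has probability at most $m^2e^{-L^2/2}/L\le1/L$.

By (5), $N(\beta)\le L+|Vg|/B$. Also $\mathbb E(g^TQg)^2\le3(\operatorname{tr}Q)^2$ for $Q\succeq0$, so Cauchy–Schwarz gives $\|\beta-Vg\|_*\le(3/L)^{1/4}\le1/2$. Lemma 2 proves (c). It also proves (a) whenever $\rho$ is at most a fixed constant. The remaining case of (a) follows from (b), which we now prove.

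**Part (b): repairing the labels.** Apply Proposition 1 to the points $z_i$, including $z_0$, with $M=m+1$ and $\delta=(2\kappa\ln m)^{-4}$. If $2\kappa\ge\ln m$, then $\varrho\ge\rho/8$. Otherwise $\varrho\ge\ln m/(8\ln\ln m)$, while $\rho\le\ln m/\ln2$. In both cases $\ln\varrho\ge(1-o(1))\ln\rho$, so we may take
$$L=(1+o(1))\sqrt{2\ln m/\ln\rho}.$$

If $z_0\in I(g)$, use (F4) to extend $\langle g,\cdot\rangle$ from $I(g)$, and let $f_i$ be the value of the extension at $z_i$. Otherwise put $f_i=0$ for all $i$. In either case,
$$f_0=0,\qquad |f_i-f_j|\le L|z_i-z_j|. \tag{6}$$

The error $(f_i-f_j)-(u_i-u_j)$ vanishes when $z_0,z_i,z_j$ are all kept. Its $L^4$ norm is at most $(L+2)|z_i-z_j|$. Cauchy–Schwarz therefore gives
$$\mathbb E\big[(f_i-f_j)-(u_i-u_j)\big]^2\le\alpha^2|z_i-z_j|^2,\qquad \alpha=(L+2)(3\delta)^{1/4}. \tag{7}$$
Our choice of $\delta$ makes $\kappa\alpha=O(L/\ln m)=o(1)$.

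**Realizing the labels by a model.** Choose $r\ge0$ with $(r+1)\|X_U\|_{\rm op}/\nu_{r+1}\le\kappa$. Take orthonormal eigenvectors of $X_U^TX_U$ for its $r$ smallest eigenvalues, multiply them by $\|X_U\|_{\rm op}$, and append them to $X_U$ as rows. The resulting matrix $X'$ has full column rank, and its least singular value is at least $\nu_{r+1}$.

Define the constraints on $\mathbb R^{p+r}$ using the same $B$, the same weights, and the columns of $X'$. They agree with the original constraints on $\mathbb R^p\times\{0\}$, which we identify with $\mathbb R^p$. We keep the notation $N$ and $\|\cdot\|_*$. Omitting the index $0$ from $f$ and $u$, set
$$\beta'=Vg+X'(X'^TX')^{-1}(f-u).$$
Then $X'^T\beta'=f$. Equations (5) and (6) give $N(\beta')\le L+|\beta'|/B$.

By (5) and (7), the root-mean-square size of $\beta'-Vg$ in each pairwise constraint is at most $\alpha$. For the norm constraint, (7) for the pairs $(0,j)$ gives $\mathbb E|f-u|^2\le\alpha^2\|X_U\|_{\rm op}^2B^2$. Hence
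$$\|\beta'-Vg\|_*\le\varepsilon_0:=\alpha\|X_U\|_{\rm op}/\nu_{r+1}.$$

**Removing the added coordinates.** Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the quotient of $(\mathbb R^{p+r},N)$ by $\mathbb R^p$. It gives vectors $v_1,\dots,v_r$ with $N(v_j)=1$, and biorthogonal functionals $\phi_j$ that vanish on $\mathbb R^p$ and satisfy $|\phi_j|\le N$. Define
$$\beta=\beta'-\sum_{j=1}^r\phi_j(\beta')\,v_j\ \in\mathbb R^p .$$

The polar of the unit ball of $N$ is the convex hull of the polars of the individual constraint sets. Each $\phi_j$ is therefore a convex combination of functionals, each bounded by one of the seminorms defining $N$. Since $\phi_j(\beta')=\phi_j(\beta'-Vg)$, Minkowski's inequality shows that $\phi_j(\beta')$ has $L^2$ norm at most $\varepsilon_0$.

It follows that $\|\beta-Vg\|_*\le(r+1)\varepsilon_0\le\kappa\alpha=o(1)$. Moreover, $N(\beta)\le L+Y$, where
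$$Y=|\beta'|/B+\sum_j|\phi_j(\beta')|$$
has $L^2$ norm at most $1+\kappa\alpha\le2$. Since $L\to\infty$, Lemma 2 proves (b). ∎

### 5.3 Proof of Theorem 2

In each construction the unlabeled examples are indexed by a finite set $P\subset\mathbb R^D$. We take $p=|P|$ and $n=D$. Let $Z$ be the matrix whose rows are the points of $P$, and put $B=\|Z\|_F$.

To obtain (b) we use the following consequence of Cauchy–Schwarz. If $\beta_1,\dots,\beta_D\in T$, then every circumscribing ellipsoid satisfies
$$n\,\mathcal U(A)\ge\Big(\sum_i(\beta_i^Tx_i)^2\Big)^{1/2}. \tag{8}$$

**Parts (a) and (b) when $\kappa<\ln m$.** Here $\ln\rho=(1+o(1))\ln\ln m$. Set
$$\ell=\lceil\sqrt{\ln m}\rceil,\qquad D=\Big\lfloor\frac{\ln m}{\ln(2\ell+1)}\Big\rfloor,\qquad P=\{-\ell,\dots,\ell\}^D .$$
Then $|P|\le m$, $D=(2+o(1))\ln m/\ln\rho$ and $D/\ell^2\to0$.

Take $X_U=I$, so that a model is a function $f$ on $P$. Link every pair $z,z'$ with tolerance $\|z-z'\|$, where $\|\cdot\|=|\cdot|$ for (a) and $\|\cdot\|=\sqrt D\,\|\cdot\|_\infty$ for (b).

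Let $W\in\mathbb R^D$ have independent coordinates with density $\varphi(y)=\ell^{-1}\cos^2(\pi y/2\ell)$ on $[-\ell,\ell]$. Let $[W]$ be the nearest point of $P$, and put $\zeta_i=-\varphi'(W_i)/\varphi(W_i)$. The $\zeta_i$ are independent, with mean zero and variance $\pi^2/\ell^2$. Integration by parts gives $\mathbb E[\zeta_if(W)]=\mathbb E\,\partial_if(W)$ for Lipschitz $f$. Define the training examples by
$$f^Tx_i=\mathbb E\big[\zeta_i\,f([W])\big].$$

Extend a feasible $f$ to $\mathbb R^D$ by (F4). Since $\|W-[W]\|\le\sqrt D/2$, every $v\in\mathbb R^D$ satisfies
$$f^TX_Lv\le\mathbb E\,\partial_vf(W)+\frac{\sqrt D}2\,\mathbb E|\langle v,\zeta\rangle|\le\Big(1+\frac{\pi\sqrt D}{2\ell}\Big)\|v\|.$$
Thus $n\mathcal G\le(1+o(1))\sqrt D$ in (a), and $n\mathcal R\le(1+o(1))\sqrt D$ in (b).

On the other hand, $(Ze_i)^Tx_i\ge1-\pi/(2\ell)$. In (a), the matrix $V=Z$ is feasible in Lemma 1, so $n\,\mathcal U\ge(1-o(1))D$. In (b), the vectors $\sqrt D\,Ze_i$ lie in $T$, so (8) gives $n\,\mathcal U(A)\ge(1-o(1))D$. Both ratios are at least $(1-o(1))\sqrt D$.

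**A construction with prescribed condition number.** Suppose $Z$ has rank $D$, and let $\Pi$ be the orthogonal projection onto its column space. In the remaining cases we take
$$X_U=\Pi+\kappa^{-1}(I-\Pi),\qquad X_L=Z(Z^TZ)^{-1}.$$
Each link between $z$ and $z'$ has tolerance $|z-z'|$. Since $Z^TX_U=Z^T$, the matrix $V=Z$ is feasible in Lemma 1. Hence
$$n\,\mathcal U\ge D. \tag{9}$$
For $\beta\in T$, put $\theta=X_L^T\beta$. Its labels on the unlabeled examples have the form
$$f(z)=\langle\theta,z\rangle+e(z),\qquad \sum_ze(z)^2\le B^2/\kappa^2. \tag{10}$$

**Parts (a) and (b) when $\kappa\ge\ln m$.** We need a small lattice set that overlaps its translates.

**Lemma 3.** *Let $w\in(2\mathbb Z)^D$ and $0<\ln\kappa\le D$. Suppose $\ell=|w|/\sqrt{\ln\kappa}\ge3$. There is a nonempty $P\subset\mathbb Z^D$, invariant under signed permutations of the coordinates, such that*
$$\max_{z\in P}|z|\le4\ell\sqrt D,\qquad |P|\le(e^{10}\ell)^D,\qquad |P\cap(P-w)|\ge\tfrac14\kappa^{-1/4}|P|.$$

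*Proof.* Let $\vartheta(\ell)=\sum_{k\in\mathbb Z}e^{-k^2/2\ell^2}$. Comparison with an integral gives $|\vartheta(\ell)-\sqrt{2\pi}\,\ell|\le1$. For $\ell\ge3$ this implies $\vartheta(\ell)\le3\ell$ and $\vartheta(\sqrt2\ell)\le2\vartheta(\ell)$.

Consider the probability distribution $Q(z)=e^{-|z|^2/2\ell^2}/\vartheta(\ell)^D$ on $\mathbb Z^D$. The ball of radius $4\ell\sqrt D$ contains at most $e^{8D}\vartheta(\ell)^D\le(e^{10}\ell)^D$ lattice points. Markov's inequality applied to $e^{|z|^2/4\ell^2}$ bounds the mass outside this ball by $2^De^{-4D}\le e^{-3D}$.

Since $w/2$ is a lattice point, completing the square gives $\sum_z\sqrt{Q(z)Q(z+w)}=e^{-|w|^2/8\ell^2}=\kappa^{-1/8}$. By Cauchy–Schwarz,
$$\sum_z\min(Q(z),Q(z+w))\ge\tfrac12\kappa^{-1/4}.$$

For $t>0$, let $P_t$ be the set of lattice points in the ball with $Q(z)>t$. Then $\int_0^\infty|P_t|\,dt\le1$, whereas
$$\int_0^\infty|P_t\cap(P_t-w)|\,dt\ge\tfrac12\kappa^{-1/4}-2e^{-3D}\ge\tfrac14\kappa^{-1/4}.$$
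Some nonempty $P_t$ therefore has the required overlap. ∎

Set
$$D=\Big\lfloor\frac{\ln m}{\ln(e^{12}\sqrt\rho\,\ln\rho)}\Big\rfloor=(2+o(1))\frac{\ln m}{\ln\rho}.$$
Then $D/\ln\kappa\to\infty$ and $D\le\ln m\le\kappa$. Below we choose $w\in(2\mathbb Z)^D$ with $2\sqrt D\le|w|\le2\sqrt D\ln\rho$. For large $\rho$ this ensures $3\le\ell\le3\sqrt\rho\ln\rho$. Lemma 3 therefore gives a set $P$ with $|P|\le m$. It contains a nonzero point, so by symmetry it spans $\mathbb R^D$.

Link $z$ and $z+w'$ whenever both lie in $P$ and $w'$ is a signed permutation of $w$. Fix $w'$ and average the inequality $f(z+w')-f(z)\le|w|$ over $z\in P\cap(P-w')$. Using (10), Cauchy–Schwarz and $B\le4\ell\sqrt{D|P|}$, we obtain
$$\langle\theta,w'\rangle\le|w|+\frac{2B}{\kappa\sqrt{|P\cap(P-w')|}}\le|w|\Big(1+16\,\kappa^{-7/8}\sqrt{\frac D{\ln\kappa}}\Big)=(1+o(1))|w|. \tag{11}$$

For (b), take $w=(2,\dots,2)$. Then (11) gives $\langle\theta,\sigma\rangle\le(1+o(1))\sqrt D$ for every $\sigma$, so $n\mathcal R\le(1+o(1))\sqrt D$. By symmetry, the model $\beta_i=\sqrt D\,Ze_i$ has norm $B$. Its labels differ by exactly $|w|$ across each link, and $\beta_i^Tx_i=\sqrt D$. Thus (8) gives $n\,\mathcal U(A)\ge D$, as required.

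For (a), let $g_1^*\ge\dots\ge g_D^*$ be the ordered absolute coordinates of $g$, and define $\theta^*$ in the same way. Put
$$y_0=2\sqrt{\ln D},\qquad v_i=\mathbb Eg_i^*+y_0/\sqrt i .$$
Then $|v|\le\sqrt D+O(\ln D)$. Let $w_i$ be the least even integer that is at least $v_i\ln\rho$. This gives $2\sqrt D\le|w|\le(1+o(1))\sqrt D\ln\rho$.

The sum $S_k=\sum_{i\le k}g_i^*$ is a $\sqrt k$-Lipschitz function of $g$. Define
$$J=\max\Big(1,\ \max_k\frac{S_k-\mathbb ES_k}{y_0\sqrt k}\Big).$$
By (F1), $\mathbb P(J>t)\le D^{1-2t^2}$ for $t\ge1$, so $\mathbb EJ=1+o(1)$. Since $\sum_{i\le k}i^{-1/2}\ge\sqrt k$, we have $S_k\le J\sum_{i\le k}v_i$ for all $k$. Summation by parts and (11) now give
$$\langle\theta,g\rangle\le\sum_i\theta_i^*g_i^*\le J\sum_i\theta_i^*v_i\le\frac J{\ln\rho}\sum_i\theta_i^*w_i\le(1+o(1))\,J\sqrt D .$$
Hence $n\mathcal G\le(1+o(1))\sqrt D$. Together with (9), this proves (a).

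**Part (c).** It suffices to take $\kappa=\sqrt m$. Fix $0<\eta<1/2$, let $D=\lceil\ln^2m\rceil$, and draw $m$ independent standard Gaussian points in $\mathbb R^D$. With probability tending to one, the resulting set $P$ spans $\mathbb R^D$ and has two properties.

1. All points satisfy $|z|^2\le2D$ and $|z-z'|^2\le2D(1+\eta)$.
2. For every unit vector $v$, at least $m^\eta$ points satisfy $\langle v,z\rangle\ge(1-\eta)\sqrt{2\ln m}-1$.

The first follows from chi-square tail bounds. For the second, fix $v$ and count the points with $\langle v,z\rangle\ge(1-\eta)\sqrt{2\ln m}$. This count is binomial with mean $m^{2\eta-\eta^2-o(1)}\ge2m^\eta$. It falls below $m^\eta$ with probability at most $e^{-m^\eta/4}$. Take a union bound over a $(2D)^{-1/2}$-net of the sphere, of size $e^{O(D\ln D)}$, and use the first property to pass to all $v$.

Fix such a set and link all pairs. For $\beta\in T$ with $\theta\ne0$, equation (10) gives $\sum_ze(z)^2\le2D$. For each of $v=\pm\theta/|\theta|$, one of the points in property 2 therefore has $|e(z)|\le\sqrt{2D}\,m^{-\eta/2}$. The link between these two points yields
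$$2\big((1-\eta)\sqrt{2\ln m}-1\big)|\theta|\le\sqrt{2D}\,\big(\sqrt{1+\eta}+2m^{-\eta/2}\big).$$
Both $n\mathcal R$ and $n\mathcal G$ are at most $\sqrt D\sup|\theta|\le(1+O(\eta)+o(1))\,D/\sqrt{4\ln m}$. Compare with (9) and let $\eta\to0$ sufficiently slowly. ∎

### 5.4 Proof of Corollary 1

Theorem 1 gives all the upper bounds. Theorem 2 gives the matching constants, and gives the matching order when $\rho\ge\rho_0$ for a large absolute constant $\rho_0$.

If $\rho<\rho_0$ and $m\ge2^{\rho_0}$, apply Theorem 2 with $\kappa'=m^{1/\rho_0}/2\in[1,\kappa]$. This gives ratios of order $\sqrt{\ln m}$. If $m<2^{\rho_0}$, it suffices that all the ratios are at least one. The assertion about arbitrary centered ellipsoids follows in the same way from Theorem 2(b). ∎

## 6 Conclusion

For pairwise quadratic side knowledge, we have determined up to absolute constants how far the ellipsoidal bound can exceed the complexity it estimates. The loss rises from $\sqrt{\ln m/\ln\ln m}$ for well-conditioned unlabeled examples to $\sqrt{\ln m}$ for polynomially ill-conditioned ones. These statements concern the complexity of the whole class; they are not lower bounds on the risk of a particular learning algorithm.

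Three questions remain open:

- As $\rho\to\infty$, we place $\Lambda_{\mathcal R}^2\ln\rho/\ln m$ between $2-o(1)$ and $\pi+o(1)$, but do not determine it.
- We do not determine the leading Gaussian constant for $\kappa=m^a$ with $0<a<1/2$.
- Our examples use specially chosen training samples. We do not know whether the loss is bounded when the unlabeled examples are orthonormal and the training sample is drawn from among them.
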